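# Blind Hyperspectral and Multispectral Image Fusion Without Training: A Sharp Correlation-Decay Threshold for Stationary Diffraction-Limited Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind fusion reconstructs a high-resolution hyperspectral image from a hyperspectral image (HSI) and a multispectral image (MSI) when the point spread function and the spectral response are unknown. We determine when a blind method that sees a single image pair can match a supervised, non-blind one. The scene is a stationary random field with an exponential moment that satisfies a nondegeneracy condition, and the noise is Gaussian. The optics have known, smooth, strictly convex passbands, inside which the transfer functions are analytic except at the origin. Suppose that the HSI is aliased and that the cumulants of the ground scene decay like $e^{-\varepsilon w(s)}$ at distance $s$, for a regular weight $w$. We prove that one blind, training-free estimator can asymptotically attain the Bayes risk of every such scene if and only if $\int_1^\infty w(s)s^{-2}\,ds=\infty$. The criterion is independent of the resolution ratio, and the scene need not be low-rank, isotropic or Gaussian. If the integral converges, every estimator loses an unbounded factor, even when the sensors are known. If all bands share a known optical kernel with polynomial tails, the best supervised polynomial rules can all be learned at polynomial rates exactly when the decay is exponential. The results are asymptotic, and the estimator is not claimed to be computationally efficient.

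## 1. Introduction.

A spectral imager must divide a fixed photon budget between pixels and bands. An HSI therefore has many bands on a coarse grid, and an MSI has few bands on a fine grid. Fusion combines them into a high-resolution hyperspectral image (HR-HSI). It is called blind when the point spread function (PSF) and the spectral response function (SRF) relating the three images are unknown.

The recovery theory of fusion is largely algebraic. Kanatsoulis et al. [11], Prévost et al. [13] and Ding et al. [5] proved exact recovery of images with low CP, Tucker and block-term rank, respectively. The results of [5, 11] allow an unknown spatial operator, and Song et al. [18] recently treated unregistered pairs. All of these take the SRF as given.

Blind methods have developed mostly without such guarantees. They include hypersharpening [15], two-stage calibration and reconstruction [17], and networks fitted to the observed pair [4]. Gao, Ng and Cui [6] treat blind fusion as a coupled inverse problem and estimate the HR-HSI, PSF and SRF jointly, with no pre-training. Their analysis concerns convergence to stationary points, and their experiments suggest that a method of this kind can compete with learning-based ones.

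This raises a basic question. *How much accuracy must be lost by having neither calibrated sensors nor training images?* The obstacle is that some spectral components are invisible to the MSI and are seen by the HSI only after aliasing. A supervised method learns their fine-scale statistics from ground truth. A training-free method never observes them at that scale.

**1.1. Contributions.** We answer the question for the stationary, nondegenerate, diffraction-limited models with Gaussian noise defined in Section 3. The passbands of the optics, a countable union of compact families containing the optics, and a finite set containing the support of the PSF are given. The answer depends on the decay $e^{-\varepsilon w(s)}$ of the ground correlations through the condition

$$\int_1^\infty \frac{w(s)}{s^2}\,ds=\infty. \tag{1.1}$$

It holds for decay $e^{-s}$ and $e^{-s/\log s}$, and fails for $e^{-s/\log^2 s}$.

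(i) *No asymptotic loss under (1.1).* The law of the observed pair determines the PSF, the noise covariances, the action of the SRF on the scene, and the whole law of the HR-HSI (Theorem 5.4). One estimator, computed from one pair, attains the Bayes risk of every model in the class as the image grows (Theorem 5.7). This holds for every resolution ratio, even with a single MSI band. The class includes all bounded stationary ground scenes with a finite dependence range that satisfy the nondegeneracy condition.

(ii) *Unbounded loss otherwise.* If (1.1) fails and the HSI is aliased, every estimator exceeds the Bayes risk by an arbitrarily large factor on some Gaussian scene. Knowing the sensors does not help (Theorem 6.1).

(iii) *A second threshold for rates.* Suppose that all bands share a known optical kernel with polynomial tails. Under exponential decay, the best supervised polynomial rule of each fixed order is learned blindly at a polynomial rate (Theorem 5.9). For an aliased HSI and $w(s)=o(s)$, no polynomial rate is possible once the order and the a priori bounds are large enough (Theorem 6.2).

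**1.2. Related work.** Table 1.1 compares the closest guarantees. The algebraic results give exact recovery at a finite size under a rank model. Ours give asymptotically optimal error without one, so neither kind implies the other.

**Table 1.1.** *Guarantees for reconstruction without ground truth.*

| Work | Image assumption | Unknown operators | Conclusion |
|---|---|---|---|
| [5, 11] | generic, low tensor rank | spatial | exact noiseless recovery |
| [18] | low-rank abundances, patch model | spatial, registration | recovery |
| [6] | nuclear-norm regularizer | PSF, SRF | stationary point |
| [19] | low-dimensional invariant set | none | signal set identified |
| [14] | scale-invariant set | none | signal set identified |
| This paper | stationary, diffraction-limited, (1.1) | PSF, SRF | law identified, Bayes risk attained |

Several ingredients have a history. Extending a spectrum by analyticity goes back in optics at least to Harris [8], and its Hölder stability is studied in [3]. In that setting the spectrum is observed on an open set. Here, for a large resolution ratio, every observed frequency is a sum of many aliases. Aliasing of random processes has been removed by random sampling [16] and, for mixed-frequency time series, by autoregressive models [1]. We use a different mechanism: the edge of the optical passband distinguishes each alias from the others. We have not found this argument, or a guarantee of type (i), in the literature.

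Condition (1.1) is the classical quasi-analyticity condition of Denjoy, Carleman and Ingham [9, 10]. The relation between the blurred MSI and the spectrally degraded HSI used in Lemma 5.3 is the basis of the calibration in [17]. The goal of matching an oracle from one corrupted sample follows universal denoising [21].

**1.3. Organization.** Section 2 collects the analytic tools. Section 3 defines the model and the supervised benchmark. Section 4 gives the estimator, and Section 5 proves identifiability and convergence. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Preliminaries.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$ for the Fourier transform, and $\check u$ for the inverse transform. Constants $C,c>0$ may change from line to line. Standard properties of joint cumulants are taken from [2, Section 2.3]. A random vector with an exponential moment is determined in law by its moments, and polynomials in it are dense in $L^2$ of its law.

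Fix the resolution ratio $d\ge2$, an integer, and put $\Lambda=d\mathbb Z^2$ and $\Gamma=(2\pi/d)\mathbb Z^2$. If $u$ is continuous and compactly supported on $\mathbb R^{2p}$ and $\check u$ is summable on $\Lambda^p$, Poisson summation gives

$$\operatorname{Per}u(\xi):=\sum_{\gamma\in\Gamma^p}u(\xi+\gamma)=d^{2p}\sum_{\lambda\in\Lambda^p}\check u(\lambda)e^{-i\lambda\cdot\xi}. \tag{2.1}$$

**Definition 2.1 (Weights).** A *weight* is a function $w:[0,\infty)\to[0,\infty)$, with $w(0)=0$ and positive elsewhere, such that $w(s)/s$ is nonincreasing and $w(s)/s^\nu$ is nondecreasing for some $\nu>0$.

A weight is continuous, strictly increasing, unbounded and subadditive. Define $\ell_j$ by $w(\ell_j)=j$ for $j\geq1$. Then $\ell_j\ge j\ell_1$, and

$$\sum_{j\ge1}\ell_j^{-1}=\int_0^\infty\lfloor w(s)\rfloor s^{-2}ds.$$

Thus (1.1) is equivalent to $\sum_j\ell_j^{-1}=\infty$.

For an open set $D$, let $\mathcal Q(D)$ consist of the smooth functions $u$ that satisfy $|\partial^\alpha u|\le C^{j+1}\ell_j^{\,j}$ for all $j=|\alpha|\ge1$ on each compact subset, with $C$ depending on the subset. Membership is a local property. The class is an algebra by the Leibniz rule. It contains the real-analytic functions because $\ell_j\ge j\ell_1$.

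**Lemma 2.2 (Denjoy–Carleman [9, Theorems 1.3.5 and 1.3.8]).** *If (1.1) holds and $D$ is connected, a function in $\mathcal Q(D)$ that vanishes on a nonempty open subset vanishes on $D$. If (1.1) fails, every disc contains the support of a nonzero function in $\mathcal Q(\mathbb R^2)$.*

The cited statements are one-dimensional. These versions follow by restriction to segments and by taking rescaled tensor products.

**Lemma 2.3.** *(i) If $m$ is a signed measure on $\mathbb R^p$ with $\int e^{\varepsilon w(|t|)}d|m|<\infty$ for some $\varepsilon>0$, then $\hat m\in\mathcal Q(\mathbb R^p)$.*

*(ii) If $u\in\mathcal Q(\mathbb R^p)$ has compact support, then $|\check u(x)|\le Ce^{-\varepsilon w(|x|)}$ for some $\varepsilon>0$.*

*Proof.* For $s=\tau\ell_j$ with $\tau\ge1$ we have $w(s)\ge\tau^\nu j$. Hence $s^je^{-\varepsilon w(s)}\le(C\ell_j)^j$ for all $s\ge0$, and differentiation under the integral gives (i). For (ii), integration by parts gives $|\check u(x)|\le C(C\ell_j/|x|)^j$ with $C\ge1$. Take $j=\lfloor w(|x|/(eC))\rfloor$ and use $w(|x|/(eC))\ge w(|x|)/(eC)$. ∎

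**Lemma 2.4 (Propagation of smallness [20]).** *Let $D\subset\mathbb R^p$ be bounded, open and convex, let $B\subset D$ be a ball, and let $\rho>0$. There are $C$ and $\beta\in(0,1]$ such that $\sup_D|g|\le C(\sup_B|g|)^\beta$ whenever $g$ is holomorphic and $|g|\le1$ on the complex $\rho$-neighborhood of $D$.*

## 3. Statistical fusion framework and modeling.

This section describes the degradation, the optics, the scenes and the benchmark.

**3.1. Degradation model.** Fix $1\le K'<K$ and a nonempty finite set $T\subset\mathbb Z^2$. The HR-HSI is a random field $S:\mathbb Z^2\to\mathbb R^K$. The HSI and MSI are

$$H(\lambda)=\sum_{t\in T}b_tS(\lambda-t)+n_h(\lambda)\quad(\lambda\in\Lambda),\qquad M(x)=PS(x)+n_m(x)\quad(x\in\mathbb Z^2). \tag{3.1}$$

The PSF $b$ lies in the unit simplex and need not be separable. We write $\hat b(\xi)=\sum_tb_te^{-it\cdot\xi}$. The SRF $P$ is any $K'\times K$ matrix. The noise vectors are centered Gaussian, independent of each other and of $S$, with covariances $\Sigma_h$ and $\Sigma_m$. We observe (3.1) at the sites in $X_N=\{0,\dots,N-1\}^2$, where $d$ divides $N$.

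**3.2. Diffraction-limited optics.** The HR-HSI is itself an image of a ground scene $Z:\mathbb R^2\to\mathbb R^K$:

$$S_k(x)=(\kappa_k*Z_k)(x),\qquad x\in\mathbb Z^2,\quad k=1,\dots,K. \tag{3.2}$$

A finite aperture makes $\hat\kappa_k$ compactly supported, with a cutoff that depends on the wavelength [7]. Fix a strictly convex body $\Omega=-\Omega\subset\mathbb R^2$ with $C^1$ boundary, and passbands $\Omega_k=\rho_k\Omega$ with $\rho_k>0$.

**Definition 3.1.** The optics $\kappa=(\kappa_1,\dots,\kappa_K)$ are *admissible* if each $\kappa_k$ is real and integrable, $\hat\kappa_k(0)=1$, and $\hat\kappa_k$ vanishes outside $\Omega_k$ and is real-analytic on $\operatorname{int}\Omega_k\setminus\{0\}$. The HSI is *aliased* if $(\pi/d,0)\in\operatorname{int}\Omega_k$ for every $k$.

The standard example is a clear circular pupil with a real polynomial aberration $\phi$, for which

$$\hat\kappa_k(\xi)=\frac4{\pi\rho_k^2}\int_{|\eta\pm\xi/2|\le\rho_k/2}e^{i\phi(\eta+\xi/2)-i\phi(\eta-\xi/2)}\,d\eta .$$

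In coordinates with the first axis along $\xi$, the domain is

$$|\eta_2|\le\tfrac12\sqrt{\rho_k^2-|\xi|^2},\qquad |\eta_1|\le\sqrt{\rho_k^2/4-\eta_2^2}-|\xi|/2.$$

Both radicands are positive when $0<|\xi|<\rho_k$. Rescaling the two intervals to $[-1,1]$ therefore shows that $\hat\kappa_k$ is analytic there. The kernel is a multiple of the squared modulus of the transformed pupil function, so by Plancherel's theorem it depends continuously in $L^1$ on the coefficients of $\phi$. For $\phi=0$ it is the Airy kernel.

We fix an increasing sequence $(\mathcal O_A)_{A\ge2}$ of nonempty $L^1$-compact sets of admissible optics. For instance, $\mathcal O_A$ may allow in each band any aberration with degree and coefficients bounded by $A$.

**3.3. The model class.** Let $Z$ be stationary and measurable, with an exponential moment. For $n\ge2$ and $\mathbf k=(k_1,\dots,k_n)$, define a measure on $(\mathbb R^2)^{n-1}$ by

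$$m_{\mathbf k}(dt)=\operatorname{cum}\big(Z_{k_1}(t_1),\dots,Z_{k_{n-1}}(t_{n-1}),Z_{k_n}(0)\big)\,dt.$$

Throughout, $t_n=0$ and $\xi_n=-(\xi_1+\dots+\xi_{n-1})$. If $m_{\mathbf k}$ is finite, multilinearity and Fourier inversion give

$$\begin{aligned}\operatorname{cum}\big(S_{k_1}(x_1),\dots,S_{k_n}(x_n)\big)&=\iint\prod_{i=1}^n\kappa_{k_i}(x_i-y-t_i)\,dy\,m_{\mathbf k}(dt)\\&=\check f_{\mathbf k}(x_1-x_n,\dots,x_{n-1}-x_n),\end{aligned} \tag{3.3}$$

where the *cumulant spectrum* is

$$f_{\mathbf k}(\xi_1,\dots,\xi_{n-1})=\hat m_{\mathbf k}(\xi_1,\dots,\xi_{n-1})\prod_{i=1}^n\hat\kappa_{k_i}(\xi_i). \tag{3.4}$$

Only this representation is used below, so we build it into the definition.

**Definition 3.2.** For a weight $w$ and an integer $A\ge2$, let $\Theta_A$ be the set of models $\theta=(\text{law of }S,b,P,\Sigma_h,\Sigma_m)$ with the following properties.

(i) $S$ is stationary, $\mathbb E e^{|S(0)|/A}\le2$, $|P|\le A$, and the eigenvalues of $\Sigma_h,\Sigma_m$ lie in $[1/A,A]$.

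(ii) Equation (3.3) holds for some $\kappa\in\mathcal O_A$ and some signed measures satisfying

$$\int \exp\big(w(|t|)/A^{n^2}\big)\,d|m_{\mathbf k}|(t)\le A^{n^2}\qquad\text{for all } n\ge2\text{ and all }\mathbf k. \tag{3.5}$$

(iii) $\operatorname{tr}\operatorname{Cov}(PS(0))\ge1/A$, and for all vectors $v_t\in\mathbb R^K$,

$$\operatorname{Var}\sum_{t\in T}\langle v_t,S(-t)\rangle\ge\frac1A\sum_{t\in T}\operatorname{Var}\langle v_t,S(0)\rangle. \tag{3.6}$$

We put $\Theta=\bigcup_A\Theta_A$, an increasing union, and consider only $A$ with $\Theta_A\neq\emptyset$.

Condition (iii) is the nondegeneracy condition. It holds for some $A$ exactly when the noiseless MSI is not constant and every exact linear relation within a $T$-patch is a sum of relations within single pixels. It excludes a band that is a shifted copy of another. It allows $\operatorname{Cov}S(0)$ to be singular.

For a Gaussian ground scene, (3.5) concerns only the covariance. For a bounded scene with dependence range $s_0$, the $n$th cumulant is at most $(Cn)^{Cn}$ in modulus and vanishes unless all $|t_i|\le ns_0$. So (3.5) holds for every weight once $A$ is large. In both cases Jensen's inequality transfers the exponential moment from $Z$ to $S$.

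**3.4. The supervised benchmark.** The risk of an estimator $\tilde S$ and the Bayes risk are

$$\mathcal R_N(\tilde S,\theta)=\frac1{N^2}\sum_{x\in X_N}\mathbb E_\theta|\tilde S(x)-S(x)|^2,\qquad R_\infty(\theta)=\frac1{d^2}\sum_{x\in X_d}\mathbb E_\theta\big|S(x)-\mathbb E_\theta[S(x)\mid H,M]\big|^2 .$$

The conditioning is on the infinite fields. Every estimator has $\mathcal R_N\ge R_\infty$, even if it knows $\theta$ and has unlimited independent training data.

For $r\ge1$, let $\varphi_x$ be the vector of all monomials of degree at most $r$ in the entries of $H$ and $M$ at sites in $x+[-r,r]^2$, ordered consistently under translation by $\Lambda$. The *best supervised rule of order $r$* is $W_x(\theta)\varphi_x$, where

$$W_x(\theta)=\mathbb E_\theta[S(x)\varphi_x^\top]\,\mathbb E_\theta[\varphi_x\varphi_x^\top]^{-1}. \tag{3.7}$$

The inverse exists because the noisy data have a density. The matrix $W_x$ depends only on $x$ modulo $\Lambda$. Let $R_r(\theta)$ be the risk of this rule. Density of polynomials and martingale convergence give $R_r(\theta)\downarrow R_\infty(\theta)$. We measure the distance to the rule by

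$$\mathcal D_{N,r}(\tilde S,\theta)=\frac1{N^2}\sum_{x\in X_N}\mathbb E_\theta|\tilde S(x)-W_x(\theta)\varphi_x|^2,$$

so that

$$R_\infty^{1/2}\le\mathcal R_N^{1/2}\le R_r^{1/2}+\mathcal D_{N,r}^{1/2}. \tag{3.8}$$

*Remark 3.3.* The model does not use periodic boundaries or known SRF windows, and the noise levels and optics may vary with the band. The relative PSF $b$ is common to all bands. Obscured or polygonal pupils and signal-dependent noise are not covered.

## 4. Algorithm.

The estimator fits the scene law and the sensors jointly to empirical moments. It then applies the supervised rule of the fitted model.

Given $r$, put $q=2r$ and $L=\lfloor N^{1/(8q)}\rfloor$. Let $\mathcal P$ be the set of monomials of degree at most $q$ in the entries of $H$ and $M$ at sites in $[-L,L]^2$. For $\pi\in\mathcal P$, let $\bar\pi$ be the average of its translates by those $\lambda\in\Lambda$ with $\lambda+[-L,L]^2\subset[0,N-1]^2$. For the finitely many $N$ with no such $\lambda$, the output is zero.

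**Algorithm 4.1** Blind fusion by moment matching.

**Input:** the pair $(H,M)$ on $X_N$, and integers $A$ and $r$.

1. Compute $\bar\pi$ for all $\pi\in\mathcal P$.
2. Choose $\tilde\theta\in\Theta_A$ that minimizes $\Delta(\theta')=\max_{\pi\in\mathcal P}|\bar\pi-\mathbb E_{\theta'}\pi|$ to within $1/N$.
3. Set $\tilde S^{A,r}(x)=W_x(\tilde\theta)\varphi_x$ if $x+[-r,r]^2\subset[0,N-1]^2$, and $\tilde S^{A,r}(x)=0$ otherwise.

**Output:** $\tilde S^{A,r}$.

By Lemma 5.5 below, step 2 can be made measurable by taking the first acceptable element of a countable dense subset. We give no bound on its computational cost.

## 5. Convergence.

We first show that aliasing can be undone at the level of cumulants. We then identify the model and analyze Algorithm 4.1. Condition (1.1) is assumed throughout this section.

**5.1. Removal of aliasing.** Define

$$E=\{0\}\cup\bigcup_k\partial\Omega_k,\qquad E_0=\bigcup_{\gamma\in\Gamma\setminus\{0\}}E\cap(E+\gamma).$$

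Two distinct circles of a strictly convex normed plane meet in at most two points [12], and only finitely many $\gamma$ contribute. Hence $E_0$ is finite. A point of $E\setminus E_0$ has no nonzero $\Gamma$-translate in $E$.

**Lemma 5.1.** *Let $u$ be continuous and compactly supported on $\mathbb R^2$, with $u\in\mathcal Q(\mathbb R^2\setminus E)$. If $\operatorname{Per}u$ is constant, then $u=0$.*

*Proof.* Write $u=\operatorname{Per}u-\sum_{\gamma\ne0}u(\cdot+\gamma)$. Near a point of $E\setminus E_0$, the right side is a finite sum of functions of class $\mathcal Q$. Thus $u\in\mathcal Q(\mathbb R^2\setminus E_0)$. This domain is connected and $u$ vanishes far from the origin, so Lemma 2.2 and continuity give $u=0$. ∎

This argument fails at higher orders, because a translate can share an entire face of the support. We work instead at a corner where $n-1$ faces meet.

**Lemma 5.2.** *Let $n\ge3$ and $p=n-1$. Let $\Omega^{(i)}=\rho^{(i)}\Omega$, $i=1,\dots,n$, be passbands, with $\rho^{(n)}$ the largest radius. Let $u$ be continuous on $(\mathbb R^2)^p$ and vanish unless $\xi_i\in\operatorname{int}\Omega^{(i)}$ for all $i\le n$. Suppose that $u\in\mathcal Q(D)$, where*

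$$D=\{\xi:\ \xi_i\in\operatorname{int}\Omega^{(i)}\setminus\{0\},\ i=1,\dots,n\}.$$

*If $\operatorname{Per}u=0$, then $u=0$.*

*Proof.* *Step 1: choice of a corner.* Let $\|\cdot\|$ be the norm with unit ball $\Omega$. We first find $\xi_i\in\partial\Omega^{(i)}$, $i\le p$, with $\|\xi_1+\dots+\xi_p\|<\rho^{(n)}$. Take $\xi_1$ and $\xi_2$ in opposite directions. Given a partial sum $z$ with $\|z\|<\rho^{(n)}$, move $\xi_1$ slightly if necessary so that $z\ne0$, and take the next vector $\xi_i$ opposite to $z$. The new sum has norm $|\rho^{(i)}-\|z\||<\rho^{(n)}$.

Such tuples form a nonempty open subset of $\prod_{i\le p}\partial\Omega^{(i)}$. This remains true if we require $\xi_i\notin E_0$ for all $i\le p$. By strict convexity, the set contains a tuple at which the tangents at $\xi_1$ and $\xi_2$ are not parallel. By the inverse function theorem, the values of $\xi_n$ on the set therefore fill an open set. Since $E+\Gamma$ is a closed null set, we can choose the tuple with $\xi_n\notin E+\Gamma$.

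Let $V=V_1\times\dots\times V_p$ be a product of small open discs centered at the chosen points. On $\overline V$ we then have

$$\xi_i\ne0\ \text{ and }\ \xi_i+\gamma\notin E\quad(i\le p,\ \gamma\in\Gamma\setminus\{0\}),\qquad \xi_n\in\operatorname{int}\Omega^{(n)}\setminus(E+\Gamma). \tag{5.1}$$

*Step 2: separation of the aliases.* For $I\subset\{1,\dots,p\}$, let $u_I(\xi)$ be the sum of $u(\xi+\gamma)$ over those $\gamma\in\Gamma^p$ with $\{i:\gamma_i=0\}=I$. Then $\sum_Iu_I=0$. Put

$$V_I=\{\xi\in V:\ \xi_i\in\operatorname{int}\Omega^{(i)}\text{ for }i\in I\},\qquad V_I^{\rm out}=\{\xi\in V_I:\ \xi_i\notin\Omega^{(i)}\text{ for }i\le p,\ i\notin I\}.$$

The set $V_I$ is open and convex, and $V_I^{\rm out}$ is open and nonempty. The function $u_I$ vanishes on $V\setminus V_I$. If $\xi\in V_I$, then by (5.1) each point $\xi+\gamma$ occurring in $u_I$ either lies in $D$ or has a coordinate strictly outside its passband. Hence $u_I\in\mathcal Q(V_I)$.

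We show by induction on $|I|$ that $u_I=0$ on $V$. Suppose this holds for all proper subsets of $I$. On $V_I^{\rm out}$, every $u_J$ with $J\not\subset I$ also vanishes, so $u_I=0$ there. Lemma 2.2 gives $u_I=0$ on $V_I$, and hence on $V$.

*Step 3: continuation.* The case $I=\{1,\dots,p\}$ says that $u=0$ on $V$, which meets $D$. The set $D$ is an open convex set with finitely many subspaces of codimension two removed, so it is connected. Lemma 2.2 gives $u=0$ on $D$, and continuity finishes the proof. ∎

**5.2. Identifiability.** Let $f=(f_{kl})$ be the matrix of second-order spectra (3.4). The noiseless field $(b*S,PS)$ has the spectral matrix

$$F=\begin{pmatrix}\hat bI\\P\end{pmatrix}f\begin{pmatrix}\hat bI\\P\end{pmatrix}^{*}.$$

Primes refer to a second model.

**Lemma 5.3.** *Let $\theta,\theta'\in\Theta_A$ and $\Sigma_S=\operatorname{Cov}_\theta S(0)$. With $C$ uniform over $\Theta_A$,*

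$$|b-b'|+|(P-P')\Sigma_S^{1/2}|\le C\sup_\xi|F(\xi)-F'(\xi)|^{1/2}.$$

*Proof.* Put $U=(P',\,-\hat b'I)$ and $e_t=b_tP'-b_t'P$. Then $UF'U^*=0$, so $U(F-F')U^*=\hat ef\hat e^*$. The integral of its trace, divided by $(2\pi)^2$, is the total variance of $\sum_te_tS(-t)$ under $\theta$. The spectra have a fixed compact support, so (3.6), applied to each row, gives

$$\sum_t|e_t\Sigma_S^{1/2}|^2\le C\sup|F-F'|.$$

Now use $P'-P=\sum_te_t$, then $(b_t-b_t')P=e_t-b_t(P'-P)$, and finally $|P\Sigma_S^{1/2}|^2\ge1/A$. ∎

**Theorem 5.4.** *Suppose that (1.1) holds. Let $\theta,\theta'\in\Theta$ give the same moments of $(H,M)$ up to order $q\ge2$. Then $b=b'$, $\Sigma_h=\Sigma_h'$, $\Sigma_m=\Sigma_m'$, and $PS=P'S$ almost surely under $\theta$. Moreover, the moments of $(S,H,M)$ agree up to order $q$. In particular, the law of $(H,M)$ determines the law of $(S,H,M)$.*

*Proof.* Both models lie in some $\Theta_A$. The summability needed for (2.1) is checked in Lemma 5.6 below. The covariance of $(H,M)(\lambda)$ with $(H,M)(0)$ is $\check F(\lambda)$, plus $\operatorname{diag}(\Sigma_h,\Sigma_m)$ when $\lambda=0$. Therefore

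$$\operatorname{Per}(F-F')=-d^2\operatorname{diag}(\Sigma_h-\Sigma_h',\ \Sigma_m-\Sigma_m').$$

By (3.4) and Lemma 2.3(i), every entry of $F-F'$ satisfies the hypotheses of Lemma 5.1. Hence $F=F'$, and the noise covariances agree. Lemma 5.3 gives $b=b'$ and $(P-P')\Sigma_S^{1/2}=0$. Since $\mathbb ES(0)=\mathbb EH(0)$ and $P\,\mathbb ES(0)=\mathbb EM(0)$ in each model, $(P-P')S(0)$ also has mean zero. So it vanishes almost surely.

The upper left block of $F-F'$ is now $|\hat b|^2(f-f')$. A nonzero trigonometric polynomial has a nowhere dense zero set, so $f=f'$.

Let $3\le n\le q$. By symmetry of cumulants, it suffices to consider $\mathbf k$ with the largest passband last. Gaussian noise has no cumulants of order $n$. Equality of the cumulants of $H$ and (2.1) therefore give $\operatorname{Per}u=0$, where

$$u=(f_{\mathbf k}-f'_{\mathbf k})\prod_{i=1}^n\hat b(\xi_i).$$

Lemma 5.2 gives $u=0$. The product is a trigonometric polynomial equal to one at the origin, so $f_{\mathbf k}=f'_{\mathbf k}$.

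Thus $S$ has the same moments up to order $q$ in both models. Replacing $P$ by $P'$ in $\theta$ does not change $M$, so (3.1) gives the same conclusion for $(S,H,M)$. The last assertion follows from the exponential moment. ∎

One consequence concerns quality assessment without a reference. Under (1.1), the expected value of any full-reference index of any fixed fusion method, when it exists, is determined by the law of the observed pair.

**5.3. Convergence analysis.** Give $\Theta_A$ the topology of weak convergence of the law of $S$ and ordinary convergence of the other parameters.

**Lemma 5.5.** *The space $\Theta_A$ is compact and metrizable. All moments of $(S,H,M)$ and the matrices $W_x$ are continuous on it.*

*Proof.* The exponential moment gives tightness on $(\mathbb R^K)^{\mathbb Z^2}$ and uniform integrability of every polynomial. Hence any sequence has a convergent subsequence, the moments converge, and Definition 3.2(i) and (iii) pass to the limit.

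Pass to a further subsequence along which the optics converge in $L^1$. By (3.5), the measures $m_{\mathbf k}$ are bounded and tight. A diagonal argument makes all of them converge weakly, and (3.5) is preserved by lower semicontinuity. The spectra (3.4) then converge pointwise and boundedly on a fixed compact set. So (3.3) holds in the limit. Continuity of $W_x$ follows from (3.7). ∎

**Lemma 5.6.** *The cumulants of $S$ of each order are absolutely summable over all but one of their sites, uniformly on $\Theta_A$. In Algorithm 4.1, the quantity $\delta=\max_{\pi\in\mathcal P}|\mathbb E_{\tilde\theta}\pi-\mathbb E_\theta\pi|$ satisfies, for large $N$,*

$$\sup_{\theta\in\Theta_A}\mathbb E_\theta\delta\le CL^q/N. \tag{5.2}$$

*Proof.* Fix a Schwartz function $\chi$ with $\hat\chi=1$ on all passbands. Since $\kappa_k=\kappa_k*\chi$,

$$\sup_y\sum_{x\in\mathbb Z^2}|\kappa_k(x-y)|\le C\|\kappa_k\|_1.$$

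Inserting this in the first line of (3.3) proves summability. It carries over to the cumulants of $(H,M)$.

Expand the covariance of $\pi\in\mathcal P$ and its translate by $\lambda$ as a sum of products of cumulants. Each product has a factor with arguments from both monomials. That factor is summable over $\lambda$, and the other factors are bounded. These bounds do not depend on the sites occurring in $\pi$. Hence $\operatorname{Var}\bar\pi\le C/N^2$. As $|\mathcal P|\le CL^{2q}$, we get $\mathbb E\Delta(\theta)\le CL^q/N$. Finally, $\delta\le2\Delta(\theta)+1/N$. ∎

**Theorem 5.7.** *Suppose that (1.1) holds.*

*(i) For all $A$ and $r$, $\ \sup_{\theta\in\Theta_A}\mathcal D_{N,r}(\tilde S^{A,r},\theta)\to0$ as $N\to\infty$.*

*(ii) There is a deterministic sequence $a_N\to\infty$ such that*

$$\lim_{N\to\infty}\mathcal R_N(\tilde S^{a_N,a_N},\theta)=R_\infty(\theta)\qquad\text{for every }\theta\in\Theta.$$

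*Proof.* Let $\omega(\theta,\theta')=\max_x|W_x(\theta)-W_x(\theta')|$, which is bounded on $\Theta_A^2$. For every $\eta>0$ there are $L_0$ and $\delta_0>0$ with the following property: if the observed moments of degree at most $q$ on $[-L_0,L_0]^2$ differ by at most $\delta_0$, then $\omega\le\eta$. Otherwise, Lemma 5.5 would produce two models with the same observed moments up to order $q$ and with $\omega\ge\eta$. This contradicts Theorem 5.4, since (3.7) involves only moments of order at most $q$.

By (5.2) and Markov's inequality, $\mathbb E\,\omega(\theta,\tilde\theta)\to0$ uniformly on $\Theta_A$. The fourth moments of $\varphi_x$ are uniformly bounded, and the boundary pixels form a fraction $O(1/N)$ of $X_N$. The Cauchy–Schwarz inequality gives

$$\mathcal D_{N,r}(\tilde S^{A,r},\theta)\le C\big(\mathbb E\,\omega(\theta,\tilde\theta)^4\big)^{1/2}+C/N\le C\big(\mathbb E\,\omega(\theta,\tilde\theta)\big)^{1/2}+C/N. \tag{5.3}$$

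This proves (i).

For (ii), choose strictly increasing $N_a$ such that the supremum in (i), with $A=r=a$, is at most $1/a$ for all $N\ge N_a$. Put $a_N=\max\{a:N_a\le N\}$ for large $N$. Every $\theta\in\Theta$ lies in $\Theta_{a_N}$ eventually. Now apply (3.8) and $R_r\downarrow R_\infty$. ∎

**5.4. Convergence rate.** In this subsection all bands share one known kernel $\kappa$ with passband $\Omega$, so each $\mathcal O_A$ is a single point.

**Lemma 5.8.** *Fix $n\ge2$ and $\rho>0$. There are $C$ and $\beta\in(0,1]$ with the following property. Let $g$ be holomorphic with $|g|\le1$ on $\{\xi\in\mathbb C^{2n-2}:|\operatorname{Im}\xi|<\rho\}$, and put $u=g\prod_{i=1}^n\hat\kappa(\xi_i)$. If $\sup|\operatorname{Per}u-c_0|\le\epsilon$ for a constant $c_0$ with $|c_0|\le1$, then $|g|\le C\epsilon^\beta$ on $\Omega^{n-1}$.*

*Proof.* We may assume $\epsilon\le1$. Call a quantity *small* if it is at most $C\epsilon^\beta$, with $C,\beta$ independent of $g$, $c_0$ and $\epsilon$. By analyticity, the zeros of $\hat\kappa$ are nowhere dense in $\Omega$.

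For $n\ge3$, use $V$ and $u_I$ from the proof of Lemma 5.2, and subtract $c_0$ from $u_\emptyset$. On $V$ we have

$$u_I=g_I\prod_{i\in I}\hat\kappa(\xi_i).$$

By (5.1), each $g_I$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $\overline V$.

Fix a ball in $V_I^{\rm out}$ on which the displayed product is bounded away from zero. On this ball, $\operatorname{Per}u-c_0=\sum_{J\subset I}u_J$. If $g_J$ is small on $V$ for all $J\subsetneq I$, then $g_I$ is small on the ball, and hence on $V$ by Lemma 2.4. By induction, $g_{\{1,\dots,n-1\}}=\hat\kappa(\xi_n)g$ is small on $V$. Thus $g$ is small on a fixed ball, and Lemma 2.4 makes it small on $\Omega^{n-1}$.

For $n=2$, take a small disc $V$ centered at a point of $\partial\Omega\setminus E_0$. There $\operatorname{Per}u-c_0=g_\emptyset+|\hat\kappa|^2g$, with $g_\emptyset$ holomorphic and uniformly bounded near $\overline V$. The function $g_\emptyset$ is small on $V\setminus\Omega$, hence on $V$. So $g$ is small on a fixed ball in $V\cap\Omega$, hence on $\Omega$. ∎

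**Theorem 5.9.** *Suppose that $\lim_{s\to\infty}w(s)/s>0$. Suppose also that all bands share a known admissible kernel with $\int|x|^\sigma|\kappa(x)|\,dx<\infty$ for some $\sigma>0$. For all $A$ and $r$ there are $C,\beta>0$ such that*

$$\sup_{\theta\in\Theta_A}\mathcal D_{N,r}(\tilde S^{A,r},\theta)\le CN^{-\beta}.$$

*Proof.* Write $\theta'=\tilde\theta$ and $\epsilon=L^{2q}\delta+L^{-\sigma}$, and use "small" as above, uniformly over $\Theta_A$. We show that $\omega(\theta,\theta')$ is small. We may assume that $\epsilon\le1$ and $L\ge r+d$.

Repeat the summation in Lemma 5.6 with $x_n=0$ and the inequality

$$1+|x_i|\le(1+|x_i-y-t_i|)(1+|y|)(1+|t|).$$

It shows that the cumulants remain summable with weight $(1+\max_i|x_i|)^\sigma$. So, for each order up to $q$, the observed cumulants with some site outside $[-L,L]^2$ have total modulus $O(L^{-\sigma})$. There are $O(L^{2q})$ remaining ones, and each differs between the two models by $O(\delta)$.

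A cumulant spectrum of $(b*S,PS)$ has the form $g\prod_i\hat\kappa(\xi_i)$. Since $w(s)\ge cs$, condition (3.5) makes $g$ holomorphic and uniformly bounded on a fixed strip. By (2.1), the periodization of $(g-g')\prod_i\hat\kappa(\xi_i)$ is within $C\epsilon$ of a uniformly bounded constant. This constant comes from the noise and is zero unless $n=2$. Lemma 5.8, after rescaling, shows that $g-g'$ is small on $\Omega^{n-1}$ for $2\le n\le q$. In particular $F-F'$ is small, and so is $b-b'$ by Lemma 5.3.

Now consider a joint cumulant of one entry of $S$ and $n-1$ observed entries. The noise does not contribute. The spectrum is $h\prod_i\hat\kappa(\xi_i)$, where $h$ is holomorphic and uniformly bounded on the strip, and $\hat b(\xi_1)h$ is one of the functions $g$ above. Thus

$$\hat b(\xi_1)(h-h')=(g-g')-\big(\hat b(\xi_1)-\hat b'(\xi_1)\big)h'$$

is small. On a fixed neighborhood of zero, $|\hat b|\ge1/2$ for every $b$ in the simplex. So $h-h'$ is small on a fixed ball, and on $\Omega^{n-1}$ by Lemma 2.4. Integration shows that these joint cumulants differ by small amounts.

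The means $\mathbb ES(0)=\mathbb EH(0)$ and the entries of $\mathbb E[\varphi_x\varphi_x^\top]$ differ by at most $\delta$ entrywise. Therefore both matrices in (3.7) differ by small amounts. The inverse is uniformly bounded by compactness, so $\omega(\theta,\theta')\le C\epsilon^\beta$ for some $\beta\in(0,1]$.

By (5.2), $\mathbb E\epsilon\le C(N^{-5/8}+N^{-\sigma/(8q)})$. Jensen's inequality and (5.3) complete the proof. ∎

*Remark 5.10.* The Airy kernel is $O(|x|^{-3})$, so it satisfies the tail condition. For Gaussian scenes, the rule (3.7) is the best of all rules with the same receptive field. The exponent $\beta$ depends on $A$, $r$, $d$ and the other fixed data, and may be very small.

## 6. Lower bounds.

In this section the HSI is aliased and $w$ is any weight. Fix any optics $\kappa\in\bigcup_A\mathcal O_A$, any PSF $b$, any SRF $P\ne0$, and any positive definite noise covariances. Estimators may know all of these.

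**6.1. Two scenes with the same observations.** Put $\gamma=(2\pi/d,0)$. Choose $\xi_0$ near $(-\pi/d,0)$ with $2\xi_0\notin\Gamma$, such that $\xi_0$ and $\xi_0+\gamma$ lie in $\bigcap_k\operatorname{int}\Omega_k\setminus\{0\}$ and are not zeros of $\hat b$ or of any $\hat\kappa_k$. This is possible because these zeros are nowhere dense there.

Let $B$ be a closed disc centered at $\xi_0$. Take it so small that $B$ and $B+\gamma$ stay in that region and avoid those zeros, and that the $\Gamma$-translates of $B$ and $-B$ are pairwise disjoint. Let $\psi$ be smooth and supported in $B$, with $\|\check\psi\|_2=1$. Then $d\mu=(2\pi)^{-2}|\psi|^2d\xi$ is a probability measure on $B$.

Let $\zeta$ be circular complex Gaussian white noise on $\mathbb R^2$, normalized by $\mathbb E|\int g\,d\zeta|^2=2\|g\|_2^2$. For $j=0,1$, the noise $\zeta_j=e^{ij\gamma\cdot x}\zeta$ has the same law. Let $Z^\circ$ be independent of $\zeta$ and have independent bands, each a moving average of real Gaussian white noise by a nonzero, nonnegative, smooth, compactly supported function. Choose a unit vector $v\in\ker P$ and an amplitude $a>0$. Define two stationary Gaussian ground scenes by

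$$Z^{(j)}_k=Z^\circ_k+a\,v_k\operatorname{Re}(h_{jk}*\zeta_j),\qquad \hat h_{jk}(\xi)=\frac{\psi(\xi-j\gamma)}{\hat b(\xi)\hat\kappa_k(\xi)}. \tag{6.1}$$

Their images under (3.2) are $S^{(j)}=S^\circ+avG_j$, where

$$G_j(x)=\operatorname{Re}\big[e^{ij\gamma\cdot x}(g_j*\zeta)(x)\big],\qquad \hat g_j(\xi)=\frac{\psi(\xi)}{\hat b(\xi+j\gamma)}.$$

Consequently,

$$(b*G_j)(x)=\operatorname{Re}\big[e^{ij\gamma\cdot x}(\check\psi*\zeta)(x)\big].$$

On $\Lambda$ this does not depend on $j$. Since $Pv=0$, *the two scenes give identical pairs $(H,M)$ when the sensor noise is shared.*

The spectral matrix of $S^\circ$ is positive definite near zero. Hence the covariance of a $T$-patch of $S^\circ$ is positive definite. It follows that Definition 3.2(i) and (iii) hold for large $A$, and uniformly so when the independent Gaussian field added to $S^\circ$ has bounded variance.

**6.2. Failure of training-free fusion.**

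**Theorem 6.1.** *Suppose that the HSI is aliased and (1.1) fails. There is a constant $C_0$ such that, for every $a>0$, there are Gaussian models $\theta_0,\theta_1\in\Theta$ with the given sensors for which*

$$\max_jR_\infty(\theta_j)\le C_0,\qquad \max_j\mathcal R_N(\tilde S,\theta_j)\ge a^2/2$$

*for every $N$ and every estimator $\tilde S$ computed from the pair.*

*Proof.* By Lemma 2.2 we can take $\psi\in\mathcal Q(\mathbb R^2)$. The denominators in (6.1) are analytic and nonzero near the supports of the numerators, so $\hat h_{jk}\in\mathcal Q(\mathbb R^2)$. Lemma 2.3(ii) gives $|h_{jk}(x)|\le Ce^{-\varepsilon w(|x|)}$. By subadditivity of $w$, the covariances of $Z^{(j)}$ are integrable against $e^{\varepsilon w/2}$. So both models belong to $\Theta$.

Since $|\hat b|\le1$, we have $\mathbb EG_j(x)^2=\|g_j\|_2^2\ge1$. The cross term is

$$\mathbb E[G_0(x)G_1(x)]=\operatorname{Re}\big(e^{-i\gamma\cdot x}\langle g_0,g_1\rangle\big),$$

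and it sums to zero over $X_N$. The average of $\mathbb E|S^{(0)}(x)-S^{(1)}(x)|^2$ is therefore at least $2a^2$. An estimator returns the same image for both scenes, so its two risks sum to at least $a^2$.

An oracle that knows $j$ can choose a real Schwartz function $\chi_j$ with $\hat\chi_j=d^2/\hat b$ on $\pm(B+j\gamma)$ and $\hat\chi_j=0$ on all other $\Gamma$-translates of $\pm B$. For $\xi\in\pm(B+j\gamma)$, Poisson summation gives

$$\sum_{\lambda\in\Lambda}\chi_j(x-\lambda)e^{i\xi\cdot\lambda}=e^{i\xi\cdot x}/\hat b(\xi).$$

The spectrum of $G_j$ lies in these two discs, so $\sum_\lambda\chi_j(x-\lambda)(b*G_j)(\lambda)=G_j(x)$. The estimate $v\sum_\lambda\chi_j(x-\lambda)\langle v,H(\lambda)\rangle$ thus reproduces $avG_j(x)$ exactly. Its error involves only $S^\circ$ and the sensor noise, and has a finite second moment independent of $a$. ∎

**6.3. A lower bound on the rate.**

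**Theorem 6.2.** *Suppose that the HSI is aliased, and let $w$ be any weight. For all sufficiently large $A$ and $r$ there are $c,C>0$ such that, for large $N$, every estimator computed from the pair satisfies*

$$\sup_{\theta\in\Theta_A}\mathcal D_{N,r}(\tilde S,\theta)\ge c\,e^{-Cw(\log N)}.$$

*Proof.* *Step 1: a covariance that separates the scenes.* The construction gives

$$\operatorname{Cov}\big(G_j(x),(b*G_j)(0)\big)=\operatorname{Re}\int\frac{e^{i(\xi+j\gamma)\cdot x}}{\hat b(\xi+j\gamma)}\,d\mu(\xi). \tag{6.2}$$

The four frequencies $\pm\xi_0$ and $\pm(\xi_0+\gamma)$ are distinct modulo $2\pi\mathbb Z^2$. So, if $\mu$ is replaced by the point mass at $\xi_0$, the two values of (6.2) differ at some $x_0\in\mathbb Z^2$. Shrink $B$ so that they differ at $x_0$ by at least a fixed $c>0$ for every probability measure on $B$. Let $r\ge|x_0|$.

*Step 2: truncation.* Put $J=\lceil3\log N\rceil$. By [9, Theorem 1.4.2], there is a cutoff supported in $B$, equal to one on the concentric disc of half the radius, whose derivatives of order $i\le J$ are bounded by $(CJ)^i$. Let $\psi$ be its normalization. The Leibniz rule, Cauchy's estimates for the analytic factors, and integration by parts give

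$$|h_{jk}(x)|\le C(C_1J/|x|)^J.$$

Set $h_{jk}$ to zero outside the disc of radius $s_N=eC_1J$. This changes it by $O(\sqrt J e^{-J})=O(N^{-2})$ in $L^2$. Use these truncated filters in (6.1), with amplitude

$$a=s_N^{-1}e^{-w(2s_N)}\ge c\,e^{-Cw(\log N)}.$$

The added ground covariance is $O(a^2)$ and vanishes beyond distance $2s_N$. Its integral against $e^{w}$ is therefore bounded independently of $N$. So the resulting models $\theta_0,\theta_1$ lie in one class $\Theta_A$ for all large $N$.

Couple the models as in Section 6.1. Each of the $O(N^2)$ noiseless observations differs by $O(N^{-2})$ in $L^2$. The total variation distance between Gaussian laws with a common covariance, whose eigenvalues are bounded below, is at most a constant times the distance between their means. Conditioning on the scenes, we find that the data laws $\mathbb P_0,\mathbb P_1$ are within $O(1/N)$ in total variation.

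*Step 3: the two supervised rules.* Let $Y$ be the vector of data in $x_0+[-r,r]^2$, which contains $H(0)$. Both models are centered Gaussian, so their rules (3.7) at $x_0$ are $U_jY$ with

$$U_j=\operatorname{Cov}_j(S(x_0),Y)\operatorname{Cov}_j(Y)^{-1}.$$

The matrices $\operatorname{Cov}_j(Y)$ and their inverses are uniformly bounded, and the two covariances differ by $O(a^2N^{-2})$. By Step 1, the cross-covariances differ by at least $ca^2$ for large $N$. Hence $|U_0-U_1|\ge ca^2$.

As $Y$ is Gaussian, $|(U_0-U_1)Y|\ge ca^2$ with $\mathbb P_0$-probability at least $1/2$. The same holds for the window $Y_x$ at every interior pixel $x\in x_0+\Lambda$. At such a pixel, any estimator satisfies

$$\sum_{j=0}^1\mathbb E_j|\tilde S(x)-U_jY_x|^2\ge\frac12\int|(U_0-U_1)Y_x|^2\,d\min(\mathbb P_0,\mathbb P_1)\ge ca^4.$$

These pixels form a fraction of $X_N$ that tends to $d^{-2}$. Summing over them proves the theorem for this $A$, and hence for all larger $A$. ∎

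Theorems 5.7, 5.9, 6.1 and 6.2 combine into two equivalences.

**Corollary 6.3.** *Let $w$ be a weight, and suppose that the HSI is aliased.*

*(i) There is a sequence of estimators, computed from the pair, with $\mathcal R_N(\tilde S,\theta)\to R_\infty(\theta)$ for every $\theta\in\Theta$ if and only if $\int_1^\infty w(s)s^{-2}ds=\infty$.*

*(ii) For a common known kernel as in Theorem 5.9, the quantity $\inf_{\tilde S}\sup_{\theta\in\Theta_A}\mathcal D_{N,r}(\tilde S,\theta)$ decays polynomially in $N$ for all $A$ and $r$ if and only if $\lim_{s\to\infty}w(s)/s>0$.*

## 7. Conclusion.

For the stationary diffraction-limited models studied here, with an aliased HSI, one integral condition decides whether training data are asymptotically needed. When it holds, a single noisy pair suffices to calibrate the sensors and to match the supervised oracle, at any resolution ratio and with no rank model. When it fails, even exact calibration leaves an unbounded gap. The estimator is an existence result, and we have not shown that its asymptotic regime is reached at practical image sizes. An efficient implementation, the optimal exponent in Theorem 5.9, and an extension to obscured pupils remain open.
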